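# Cheeger and Arora–Rao–Vazirani bounds at every point of the network community profile in subexponential time

Claude

*Autonomous unpublished manuscript*

## Abstract

The network community profile of a graph records the least conductance $\Phi(k)$ of a set of volume exactly $k$. Its lowest point can be approximated with Cheeger's inequality, or within a factor $O(\sqrt{\log n})$ by the Arora–Rao–Vazirani algorithm. We show that subexponential time gives both guarantees at every point of the profile. Fix $\varepsilon>0$, and consider $n$-vertex graphs with polynomially bounded integer edge weights. A deterministic algorithm running in time $2^{O(n^\varepsilon)}$ returns, for each attainable $k$, a set of volume exactly $k$ and conductance $O_\varepsilon(\min\{\Phi(k)\sqrt{\log n},\sqrt{\Phi(k)}\})$. The same bounds hold for $\mu$-conductance. In the same time we obtain an $O_\varepsilon(\sqrt{\log n})$-approximation for Minimum Bisection, and for partitioning into up to $n^{\varepsilon/2}$ parts of prescribed sizes. No size constraint is violated.

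## 1 Introduction

The quality of the best cluster in a large network depends strongly on its size. Leskovec, Lang, Dasgupta, and Mahoney [LLDM09] made this visible with the *network community profile* (NCP), which plots the least conductance against the size of the set. Profiles drawn in practice come from heuristic searches, so they are only upper bounds.

Huang, Seshadhri, and Gleich [HSG23] supplied lower bounds through a semi-definite relaxation of $\mu$-conductance. Their bounds are always valid, but come with no guarantee of being close to the profile. They also increase with the size, so they cannot follow the descending part of the curve.

Good guarantees exist for one point of the profile, its minimum. Cheeger's inequality determines it up to a square root, and the algorithm of Arora, Rao, and Vazirani (ARV) [ARV09] determines it within a factor $O(\sqrt{\log n})$. At a prescribed volume, the best published ratio we know of is Räcke's $O(\log n)$ [Räc08], even if time $2^{n^\varepsilon}$ is allowed.

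> *Can every point of the profile be determined as accurately as its lowest point?*

**Main contributions.** All results assume polynomially bounded integer weights and take time $2^{O(n^\varepsilon)}$, for any fixed $\varepsilon>0$.

1. We obtain both the Cheeger and the ARV guarantee at every exact volume, with constants that depend only on $\varepsilon$. This gives two-sided bounds on the entire NCP, and on $\mu$-conductance for every $\mu$.
2. We obtain an $O_\varepsilon(\sqrt{\log n})$-approximation for Minimum Bisection with exact balance. The ARV algorithm achieves this ratio only by relaxing the balance.
3. Both results follow from a general theorem that allows many parts and up to $n^{\varepsilon/2}$ exact linear constraints. The ratio depends on neither number.

**High-level outline.** Dynamic programming handles exact sizes easily when a graph falls into independent pieces. We create such pieces by *pinning* the edges between them. A pinned edge receives a fixed label, and each endpoint pays if it disagrees with that label. Suppose we can split the graph into pieces that are smaller by a factor $n^{\Omega(\varepsilon)}$, while the optimal solution pays only $O_\varepsilon(\sqrt{\log n})$ times its cost. Then $O(1/\varepsilon)$ levels of recursion finish the job.

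We find the pieces from a semi-definite program, after conditioning has made its vectors weakly correlated. Standard rounding into $K$ pieces loses $\sqrt{\log n\log K}$, which is of order $\log n$ for our $K$. Avoiding this loss is the main step. We show that the vectors are close to a Lipschitz map, so they lie near the low eigenspace of a reweighted Laplacian. If that eigenspace is small, weak correlation exposes a small piece. If it is large, the heat kernel does. The resulting loss is $\log n/\sqrt{\log K}$, which *decreases* with $K$.

**Scope.** The algorithm is not polynomial time and is not intended for experiments. For the Cheeger-type bound, polynomial time is ruled out by the Small-Set Expansion Hypothesis [RST12]. Improving the ratio $\sqrt{\log n}$ at every volume would improve on ARV for minimum conductance in subexponential time.

## 2 Preliminaries and Technical Setting

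Let $G=(V,E)$ be an undirected graph with $n$ vertices and positive integer edge weights $c_e\le n^{O(1)}$. We write $\deg(u)$ for the weighted degree and $c(P,P')$ for the weight between two disjoint sets. Put $\partial S=c(S,V\setminus S)$ and $\mathrm{Vol}(S)=\sum_{u\in S}\deg(u)$. For $0<\mathrm{Vol}(S)\le\mathrm{Vol}(V)/2$, the conductance is $\phi(S)=\partial S/\mathrm{Vol}(S)$. The NCP and the $\mu$-conductance are
$$\Phi(k)=\min_{\mathrm{Vol}(S)=k}\phi(S),\qquad \phi_\mu(G)=\min_{\mu\mathrm{Vol}(V)\le k\le \mathrm{Vol}(V)/2}\Phi(k),$$
where $k$ ranges over attainable volumes in $(0,\mathrm{Vol}(V)/2]$. Logarithms are natural. We assume that $n$ exceeds a suitable constant, since smaller instances can be solved exhaustively.

### 2.1 Size-specific Cheeger inequalities

Huang and Gleich [HG23] prove a Cheeger inequality for the non-convex spectral program of [HSG23]. Its dependence on $\phi_\mu$ vanishes as $\mu\to0$. For sets of relative volume $\mu$, polynomial-time algorithms achieve conductance $O(\sqrt{\Phi\log(1/\mu)})$ [RST10] or ratio $O(\sqrt{\log n\log(1/\mu)})$ [BFK+14]. Both control the volume only approximately.

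Arora, Barak, and Steurer [ABS15] introduced subexponential algorithms for small-set expansion, based on a dichotomy between few and many small eigenvalues. Sharper forms appear in [OT12, OW12]. Our Cheeger-type bound is close to that line of work, and its new feature is the exact volume.

### 2.2 Balanced cut and bisection

Feige and Krauthgamer [FK02] gave the first polylogarithmic approximation for Minimum Bisection. They combine a recursive decomposition, an upper bound on the cut that is additive over vertices, and dynamic programming. Our recursion has the same outline. Räcke [Räc08] improved the ratio to $O(\log n)$. Recent exact algorithms are single-exponential in the number of cut edges [AKW26, Kum26].

Arora, Ge, and Sinop [AGS13] combine ARV with eigenspace enumeration for sparsest cut. They assume that sets of size $n/K$ expand by a factor $\Omega(\sqrt{\log n\log K})$ more than the optimum. We make no expansion assumption.

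### 2.3 Labelings

Let $\mathcal L$ be a set of $n^{O(1)}$ points in Euclidean space, called *labels*, with a distinguished label $o$. We require $\delta(a,b)=\|a-b\|^2$ to satisfy the triangle inequality on $\mathcal L$ and to take integer values bounded by $n^{O(1)}$. For a labeling $y:V\to\mathcal L$, define
$$\partial y=\sum_{uv\in E}c_{uv}\,\delta(y_u,y_v),\qquad \mathrm{Vol}(y)=\sum_u\deg(u)\,\delta(y_u,o).$$
The triangle inequality gives $\partial y\le\mathrm{Vol}(y)$. Sets correspond to $\mathcal L=\{0,1\}$ with $o=0$. Partitions into $q$ parts correspond to the vertices of a regular simplex with unit sides.

The *size* of $y$ is $w(y)=\sum_u w(u,y_u)$. The vectors $w(u,a)\in\mathbb Z^r$ are part of the input, and their entries are bounded in absolute value by $n^{O(1)}$.

## 3 Main Theorem

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$, $\mathcal L$, and $w$ be as in Section 2, and let $0<\varepsilon\le1$. A deterministic algorithm, running in time $\exp(O(n^\varepsilon\log^3 n+r\log n))$, returns one labeling $\hat y$ of each attainable size. For every labeling $y$ with $w(y)=w(\hat y)$,*
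$$\partial\hat y\le C\varepsilon^{-3/2}\min\Big\{\sqrt{\log n}\;\partial y,\ \sqrt{\partial y\cdot\mathrm{Vol}(y)}\Big\}.$$

**Corollary 2.** *Fix $\varepsilon>0$. For graphs with polynomially bounded integer weights, the following can be computed in time $2^{O(n^\varepsilon)}$, with $C_\varepsilon$ depending only on $\varepsilon$.*

1. *For every attainable $k$, a set $S_k$ of volume exactly $k$ such that*
$$\max\Big\{\frac{\phi(S_k)}{C_\varepsilon\sqrt{\log n}},\ \frac{\phi(S_k)^2}{C_\varepsilon^2}\Big\}\le\Phi(k)\le\phi(S_k).$$
2. *For every $\mu$ for which $\phi_\mu(G)$ is defined, a feasible set satisfying the same inequalities with $\phi_\mu(G)$ in place of $\Phi(k)$.*
3. *A $C_\varepsilon\sqrt{\log n}$-approximation to the cheapest partition into $q\le\max\{2,n^{\varepsilon/2}\}$ parts of exactly prescribed cardinalities. Minimum Bisection is a special case.*

*Proof.* We may assume $\varepsilon\le1$. Apply Theorem 1 with $\varepsilon/2$. For (1), use labels $\{0,1\}$ and $w(u,a)=a\deg(u)$. For (2), take the best $S_k$ in the allowed range. For (3), use $q$ equidistant labels and let $w$ count the vertices with each label. ∎

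We now describe the algorithm. It is run for several values of a parameter $\xi\in[0,1]$. Set
$$K=\lceil n^{\varepsilon/4}\rceil,\qquad Q=24K,\qquad \Lambda=\min\{\log n,1/\xi\},\qquad \gamma=\sqrt{\Lambda\log n/\log K}.$$
Thus $1\le\gamma\le2\sqrt{\Lambda/\varepsilon}$. For a labeling $y$ of $U\subseteq V$, let $\partial_U y$ be its cost in the induced graph $G[U]$, and put
$$J_U(y)=\partial_Uy+\xi\sum_{u\in U}\deg(u)\,\delta(y_u,o).$$

A *pinned partition* of $U$ is a partition into parts of at most $|U|/K$ vertices, together with a label $\sigma_e$ for every edge between different parts. Its *mismatch* is
$$M(y)=\sum_{uv\text{ between parts}}c_{uv}\big(\delta(y_u,\sigma_{uv})+\delta(y_v,\sigma_{uv})\big).$$
The mismatch is a *vertex cost*, meaning a sum of terms that each depend on the label of one vertex. By the triangle inequality,
$$\partial_Uy\le M(y)+\sum_{\text{parts }P}\partial_Py.\tag{1}$$

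> **Algorithm 1.** Solve$(U,p)$
>
> **Input:** a set $U\subseteq V$ and a vertex cost $p$.
> **Output:** one labeling of $U$ of each attainable size.
>
> 1. If $|U|\le K$, minimize $p+\partial_U$ exhaustively for each size and return.
> 2. For each power of two $B$ between $n^{-3}$ and $2(1+\max J_U)$, compute the list of pinned partitions from Lemma 7. Any polynomial upper bound on $\max J_U$ may be used.
> 3. For each listed partition, call Solve on every part with the vertex cost $p+M$. Combine the results by the knapsack dynamic program, minimizing $p+M+\sum_P\partial_P$ for each total size.
> 4. For each size, return the labeling found with the least $p+\partial_U$.

The proof builds the list of step 2 in stages. We first partition a graph whose vertices carry weakly correlated vectors. We then obtain such vectors from a semi-definite program. Finally, we use the rounding repeatedly until every cheap labeling is covered.

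### 3.1 Smoothing a set of vectors

The first lemma is a functional form of the ARV structure theorem. The variance of Gaussian maxima over balls is the tool in Barak and Steurer's exposition [BS16] of [ARV09, Lee05], and related single-scale embeddings appear in [CGR08, ALN08]. We need the embedding to stay close to the original vectors. Metrics below may have zero distances.

**Lemma 3.** *Let $z_u$ be at most $n$ unit vectors, and let $D$ be a metric with $\|z_u-z_v\|^2\le D(u,v)$. In a Hilbert space containing the $z_u$, there are vectors $f_u$ with*
$$\|f_u-z_u\|\le\tfrac14,\qquad \|f_u-f_v\|\le O(\sqrt{\log n})\,D(u,v).$$

*Proof.* Let $g$ be a standard Gaussian vector. Identify $z_u$ with $X_u=\langle g,z_u\rangle$, which is an isometric embedding into $L^2$. Define
$$T_u(\rho)=\max_{v:\,D(u,v)\le\rho}X_v,\qquad Y_u=16\int_0^{1/16}T_u(\rho)\,d\rho,\qquad f_u=Y_u-\mathbb EY_u.$$
For $\rho\le1/16$, the function $T_u(\rho)-X_u$ is a maximum of linear forms in $g$ of norm at most $1/4$. Hence $Y_u-X_u$ is $\frac14$-Lipschitz in $g$. By the Gaussian Poincaré inequality, an $L$-Lipschitz function of $g$ has variance at most $L^2$. Therefore $\|f_u-z_u\|^2=\mathrm{Var}(Y_u-X_u)\le1/16$.

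Let $\ell=D(u,v)$. The triangle inequality gives $T_u(\rho)\le T_v(\rho+\ell)$, so
$$Y_u-Y_v\le16\int_0^{1/16}\!\big(T_v(\rho+\ell)-T_v(\rho)\big)d\rho=16\int_0^{\ell}\!\big(T_v(\rho+\tfrac1{16})-T_v(\rho)\big)d\rho\le32\,\ell\max_x|X_x|.$$
The same bound holds with $u$ and $v$ exchanged. Finally, $\mathbb E\max_xX_x^2=O(\log n)$, and centering does not increase the $L^2$ norm. ∎

### 3.2 A partition from weakly correlated vectors

**Lemma 4.** *Let $W\subseteq V$ with $|W|\le m\le n$. Suppose that unit vectors $z_u$ and a metric $D$ on $W$ satisfy*
$$\|z_u-z_v\|^2\le D(u,v),\qquad \sum_{u,v\in W}\langle z_u,z_v\rangle^2\le m^2/Q^4.$$
*Give each edge of $G[W]$ a positive length $\ell_{uv}\ge\max\{D(u,v),\xi\}$, and let $L=\sum_ec_e\ell_e$. In polynomial time we can partition $W$ into parts of at most $\max\{1,m/K\}$ vertices, cutting edges of total weight $O(\gamma L)$.*

*Proof.* If there are no edges, use singletons. Otherwise define
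$$\pi(u)=L/m+\sum_{e\ni u}c_e\ell_e,$$
so that $\pi(W)\le3L$. We show that every nonempty $A\subseteq W$ contains a nonempty $P$ with
$$|P|\le m/K,\qquad c(P,A\setminus P)\le O(\gamma)\,\pi(P).\tag{2}$$
Removing such sets one after another proves the lemma.

Work in $L^2(A,\pi)$, with norm $\|\cdot\|_\pi$, and consider the energy
$$\mathcal E(F)=\sum_{uv\in E(A)}\frac{c_{uv}}{\ell_{uv}}\|F_u-F_v\|^2.$$
Let $\Delta$ be the Laplacian satisfying $\langle F,\Delta F\rangle_\pi=\mathcal E(F)$, and let $\lambda_i\ge0$ be its eigenvalues. Operators act on vector-valued functions coordinatewise. Note that $\sum_{e\in E(A)}c_e\ell_e\le\pi(A)/2$.

There is a map $f$ with $\|f_u-z_u\|\le1/4$ and $\mathcal E(f)\le C_1\Lambda\pi(A)$, where $C_1$ is an absolute constant. If $\Lambda=\log n$, this follows from Lemma 3. If $\Lambda=1/\xi$, take $f=z$, since $\mathcal E(z)\le\sum_e c_e\le\xi^{-1}\sum_e c_e\ell_e$.

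Put $\lambda=16C_1\Lambda$. Let $\Pi$ project onto the eigenfunctions with eigenvalue at most $\lambda$, and let $\kappa$ be its rank. Then
$$\|z-\Pi z\|_\pi\le\|z-f\|_\pi+\sqrt{\mathcal E(f)/\lambda}\le\tfrac12\sqrt{\pi(A)}.\tag{3}$$
The map $f$ is used only to prove (3) and is never computed.

*Case 1: $\kappa\le Q^2$.* The vectors $(\Pi z)_u$ lie in a subspace of dimension at most $\kappa$. Let $\Gamma$ be the orthogonal projection onto it. By (3),
$$\sum_{u\in A}\pi(u)\big(1-\|\Gamma z_u\|^2\big)\le\pi(A)/4.$$
So $A_0=\{u\in A:\|\Gamma z_u\|\ge1/2\}$ has $\pi(A_0)\ge\frac23\pi(A)$. For $0\le\rho\le1/16$, let $P_\rho=\{u\in A:D(u,A_0)\le\rho\}$. We have
$$\int_0^{1/16}c(P_\rho,A\setminus P_\rho)\,d\rho\le\sum_{e\in E(A)}c_e\ell_e\le\pi(A)/2.$$
Hence some $P=P_\rho$ has $c(P,A\setminus P)\le8\pi(A)\le12\pi(P)$. Every $u\in P$ has $\|\Gamma z_u\|\ge1/4$. By Cauchy–Schwarz for the Frobenius inner product,
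$$\frac{|P|}{16}\le\Big\langle\Gamma,\sum_{u\in W}z_uz_u^{\mathsf T}\Big\rangle\le\sqrt\kappa\cdot\frac m{Q^2}\le\frac mQ.$$
This gives (2).

*Case 2: $\kappa>Q^2$.* We apply the trace argument of [ABS15], in the continuous-time form of [OW12], to the reweighted Laplacian $\Delta$. Put $t=(\log Q)/(2\lambda)$ and $\Theta=\sum_ie^{-2t\lambda_i}$. Then $\Theta\ge\kappa/Q\ge Q$.

For $x\in A$, the function $F^x=e^{-t\Delta}(\mathbf 1_x/\pi(x))$ is nonnegative and has $\pi$-integral $1$. Expanding in eigenfunctions gives
$$\sum_x\pi(x)\|F^x\|_\pi^2=\Theta,\qquad \sum_x\pi(x)\mathcal E(F^x)=\sum_i\lambda_ie^{-2t\lambda_i}\le\frac{\Theta\log n}{2t}.$$
For the inequality, the probabilities $p_i=e^{-2t\lambda_i}/\Theta$ have entropy $2t\sum_ip_i\lambda_i+\log\Theta$, which is at most $\log n$. By averaging over $x$, some $F=F^x$ satisfies
$$\frac{2t}{\log n}\,\mathcal E(F)+\frac{\Theta}{\pi(A)}\le2\|F\|_\pi^2.$$

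Let $H=(F-\|F\|_\pi^2/4)_+$. Since $H^2\ge F^2-F\|F\|_\pi^2/2$, we have $\|H\|_\pi^2\ge\|F\|_\pi^2/2$. Truncation does not increase energy, so $\mathcal E(H)\le(2\log n/t)\|H\|_\pi^2$. By Markov's inequality,
$$\pi(\mathrm{supp}\,H)\le4/\|F\|_\pi^2\le8\pi(A)/\Theta\le L/K.$$
Every vertex has measure at least $L/m$, so the support has at most $m/K$ vertices. Cauchy–Schwarz gives
$$\sum_{uv\in E(A)}c_{uv}|H_u^2-H_v^2|\le\sqrt{\mathcal E(H)}\Big(\sum_{uv\in E(A)}c_{uv}\ell_{uv}(H_u+H_v)^2\Big)^{1/2}\le2\sqrt{\frac{\log n}t}\,\|H\|_\pi^2.$$
Integrating the boundary weight of $\{H^2>s\}$ over $s>0$ gives the left side, and integrating its measure gives $\|H\|_\pi^2$. So some nonempty level set $P$ has
$$c(P,A\setminus P)\le2\sqrt{(\log n)/t}\;\pi(P)=O(\gamma)\,\pi(P).$$
This gives (2). ∎

### 3.3 A semi-definite program and its rounding

Fix $U\subseteq V$ with $m=|U|>K$, and a budget $B$ with $n^{-3}\le B\le n^{O(1)}$. Let $R=O(K^4\log n)$ be large enough for Lemma 5 below. An *event* prescribes the labels of at most $R$ vertices of $U$.

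A *pseudo-distribution* assigns a probability distribution on labelings to every set of at most $R+3$ vertices of $U$. These distributions must agree on common vertices. In addition, for every event $\mathsf A$, the matrix
$$\big(\Pr[\mathsf A,\ y_u=a,\ y_v=b]\big)_{(u,a),(v,b)}$$
must be positive semi-definite.

Suppose $h$ is a sum of functions that each depend on at most two labels. The pseudo-distribution *satisfies* $h\ge0$ if $\mathbb E[\mathbf 1_{\mathsf A}h]\ge0$ for every event $\mathsf A$. These conditions form a semi-definite program of size $n^{O(R)}$. Any actual labeling with $h(y)\ge0$ is a feasible point.

Condition on an event of positive probability, and define
$$d(u,v)=\mathbb E\,\delta(y_u,y_v),\qquad s_u=\mathbb E\|y_u-\mathbb Ey_u\|^2.$$
Any three labels have a joint distribution, so $d$ is a metric. Take Gram vectors $X_{u,a}$ for the conditioned matrix and set $Z_u=\sum_aX_{u,a}\otimes(a-\mathbb Ey_u)$. Then $\langle Z_u,Z_v\rangle=\mathbb E\langle y_u-\mathbb Ey_u,\,y_v-\mathbb Ey_v\rangle$. In particular,
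$$\|Z_u\|^2=s_u,\qquad\|Z_u-Z_v\|^2\le d(u,v).\tag{4}$$
We also have
$$|s_u-s_v|\le d(u,v),\qquad \min_{\sigma\in\mathcal L}\mathbb E\,\delta(y_u,\sigma)\le2s_u,\qquad s_u\le\mathbb E\,\delta(y_u,o).\tag{5}$$
Indeed, $s_u=\frac12\mathbb E\,\delta(y_u,y'_u)$ for an independent copy $y'_u$. The first claim follows by the triangle inequality and the second by averaging. The third holds because the mean minimizes the expected squared distance.

Put $\eta=n^{-3}/(1+\mathrm{Vol}(V))$. Call $u$ *active* if $s_u\ge\eta$, and in that case let $z_u=Z_u/\sqrt{s_u}$.

The next lemma uses the global correlation method of [BRS11, GS11, RT12]. A logarithmic potential lets it treat all scales of variance together.

**Lemma 5.** *For any pseudo-distribution we can find an event of probability at least $n^{-O(R)}$ such that, conditioned on it,*
$$\sum_{u,v\text{ active}}\langle z_u,z_v\rangle^2\le m^2/Q^4.$$

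*Proof.* The potential $\Psi=\frac1m\sum_u\log(s_u+\eta)$ lies in an interval of length $I=O(\log n)$. Start with the trivial event. If the conclusion fails, some active $v$ has $\frac1m\sum_{u\text{ active}}\langle z_u,z_v\rangle^2>Q^{-4}$.

Condition further on a random value of $y_v$, and let $s'_u$ be the new variance. The law of total variance and Cauchy–Schwarz give
$$s_u-\mathbb Es'_u=\mathbb E\big\|\mathbb E[y_u\mid y_v]-\mathbb Ey_u\big\|^2\ge\langle Z_u,Z_v\rangle^2/s_v.$$
By Jensen's inequality, no term of $\Psi$ increases in expectation. For active $u$ we have $s_u/(s_u+\eta)\ge1/2$, so $\log(s_u+\eta)$ decreases in expectation by at least $\langle z_u,z_v\rangle^2/2$. Thus $\Psi$ decreases in expectation by at least $1/(2Q^4)$.

Labels of probability below $1/(4Q^4I|\mathcal L|)$ contribute at most $1/(4Q^4)$ to this decrease. So some label of at least that probability decreases $\Psi$ by at least $1/(4Q^4)$. Add it to the event and repeat. There are at most $4Q^4I$ steps, and we take $R$ larger than this. Each step has conditional probability $n^{-O(1)}$. ∎

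**Lemma 6.** *There is a $\beta=\Theta(\gamma)$ with the following property. Given a pseudo-distribution satisfying $J_U\le B$, we can find a pinned partition of $U$ and an event $\mathsf A$ with*
$$\Pr[\mathsf A]\ge n^{-O(R)},\qquad\mathbb E[M\mid\mathsf A]\le\beta B.$$

*Proof.* Condition on the event from Lemma 5. The constraint $J_U\le B$ and (5) give
$$\sum_{uv\in E(U)}c_{uv}d(u,v)+\xi\sum_{u\in U}\deg(u)s_u\le B.\tag{6}$$
Consider an edge $uv$ between parts, with $s_u\le s_v$. Pin it to a label $\sigma$ with $\mathbb E\,\delta(y_u,\sigma)\le2s_u$. Its expected mismatch is at most $c_{uv}(4s_u+d(u,v))$. It therefore suffices to find a partition with
$$\sum_{uv\text{ between parts}}c_{uv}\min\{s_u,s_v\}=O(\gamma B).\tag{7}$$

First, make every inactive vertex a singleton. Edges at these vertices contribute at most $\eta\mathrm{Vol}(V)\le B$ to (7).

Next, group the active vertices into classes according to $\lfloor\log_2s_u+\omega\rfloor$, where $\omega$ is uniform in $[0,1)$. By (5), an edge with $s_u\le s_v$ joins different classes with probability at most $\log_2(s_v/s_u)\le2d(u,v)/s_u$. By (6), these edges contribute at most $2B$ for some $\omega$. Only $O(m)$ shifts need to be tried.

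Finally, consider a class $W$ on which $\theta\le s_u<2\theta$. Projection onto the ball of radius $\sqrt\theta$ does not increase distances, so (4) gives $\|z_u-z_v\|^2\le d(u,v)/\theta$. Apply Lemma 4 with
$$D=d/\theta,\qquad\ell_{uv}=\frac{d(u,v)+\eta}{\theta}+\xi.$$
The edges cut inside $W$ contribute at most
$$2\theta\cdot O(\gamma)\sum_{e\in E(W)}c_e\ell_e=O(\gamma)\sum_{uv\in E(W)}c_{uv}\big(d(u,v)+\eta+\xi\theta\big).$$
Since $\theta\le s_u$ on $W$, inequality (6) bounds the sum over all classes by $O(\gamma B)$. Every part has at most $m/K$ vertices. ∎

### 3.4 A list that covers every cheap labeling

Lemma 6 controls an average, and the labeling we care about need not contribute to that average. The round-or-cut method [CFLP00] turns it into a statement about every labeling.

**Lemma 7.** *In time $n^{O(R)}$ we can compute a list of pinned partitions of $U$ such that every labeling $y$ with $J_U(y)\le B$ has $M(y)<2\beta B$ for some member of the list.*

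*Proof.* Suppose the list so far has mismatches $M_1,\dots,M_j$. Let $\mathcal C_j$ be the compact convex set of pseudo-distributions satisfying $J_U\le B$ and $M_i\ge2\beta B$ for all $i\le j$. Any labeling with $J_U(y)\le B$ that is not yet covered belongs to $\mathcal C_j$. So we are done when $\mathcal C_j$ is empty.

Otherwise let $x_j$ be the point of $\mathcal C_j$ of least Euclidean norm, using the local probabilities as coordinates. Apply Lemma 6 to $x_j$, and append the resulting partition to the list. At $x_j$,
$$\mathbb E\big[\mathbf 1_{\mathsf A}(M_{j+1}-2\beta B)\big]\le-\beta B\Pr[\mathsf A]\le-n^{-O(R)}.$$
This linear form has norm $n^{O(1)}$ and is nonnegative on $\mathcal C_{j+1}$. Hence, if $\mathcal C_{j+1}$ is nonempty, $\|x_{j+1}-x_j\|\ge n^{-O(R)}$. Since $x_{j+1}\in\mathcal C_j$, minimality of $x_j$ gives
$$\|x_{j+1}\|^2\ge\|x_j\|^2+\|x_{j+1}-x_j\|^2.$$
All squared norms are at most $n^{O(R)}$, so the process ends after $n^{O(R)}$ steps. ∎

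### 3.5 Assembling the overall bound

Let $h(U)=\lceil\log_K|U|\rceil$ and $\tilde J_U(y)=J_U(y)+|U|n^{-3}$.

**Lemma 8.** *For every labeling $y$ of $U$, the labeling $\hat y$ of the same size returned by* Solve$(U,p)$ *satisfies*
$$p(\hat y)+\partial_U\hat y\le p(y)+4\beta\,h(U)\,\tilde J_U(y).$$

*Proof.* We may assume $\beta\ge1$, and we use induction on $|U|$. If $|U|\le K$, the search is exhaustive and the claim holds.

Otherwise let $B$ be the least power of two that is at least $\max\{J_U(y),n^{-3}\}$. Then $B\le2\tilde J_U(y)$. By Lemma 7, some listed partition has $M(y)\le4\beta\tilde J_U(y)$. Its parts satisfy $h(P)\le h(U)-1$ and $\sum_P\tilde J_P(y)\le\tilde J_U(y)$.

On each part, take the returned labeling whose size equals that of $y|_P$. Together these form a labeling $y'$ with $w(y')=w(y)$, which is available to the dynamic program. By (1) and the induction hypothesis,
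$$\begin{aligned}p(\hat y)+\partial_U\hat y&\le p(y')+M(y')+\sum_P\partial_Py'\\&\le p(y)+M(y)+4\beta\,(h(U)-1)\,\tilde J_U(y).\end{aligned}$$
The bound on $M(y)$ completes the proof. ∎

*Proof of Theorem 1.* Run Solve$(V,0)$ with $\xi=0$. Also run it with each $\xi=2^{-j}$, for $0\le j\le O(\log n)$, going below the reciprocal of the largest possible $\mathrm{Vol}(y)$. For each size, keep the cheapest labeling found.

Since $h(V)=O(1/\varepsilon)$ and $\beta=O(\sqrt{\Lambda/\varepsilon})$, Lemma 8 gives, for each $\xi$ tried,
$$\partial\hat y\le O\big(\varepsilon^{-3/2}\sqrt\Lambda\big)\big(\partial y+\xi\,\mathrm{Vol}(y)+n^{-2}\big).$$
Suppose $\partial y\ge1$, so that the term $n^{-2}$ can be absorbed. The choice $\xi=0$ gives the first bound in the theorem. For the second, choose $\xi$ within a factor two of $\partial y/\mathrm{Vol}(y)$ and use $\Lambda\le1/\xi$.

If $\partial y=0$, take $\xi=0$. Since $K\ge2$, both $\beta$ and $h(V)$ are $O(\log n)$. Lemma 8 then gives $\partial\hat y=O(n^{-2}\log^2n)<1$, so $\partial\hat y=0$ by integrality.

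The running time is bounded in the next section. ∎

## 4 Methods

**Running time.** Each call of Algorithm 1 builds $O(\log n)$ lists, in time $n^{O(R)}=\exp(O(n^\varepsilon\log^2n))$. It makes at most $n$ recursive calls for each listed partition. The recursion has depth $O(\log n)$, so there are $\exp(O(n^\varepsilon\log^3n))$ calls in total. There are $n^{O(r)}$ possible sizes, so each knapsack computation takes time $n^{O(r+1)}$. The exhaustive step takes time $n^{O(K)}$. These bounds give the running time in Theorem 1.

The parameter $\varepsilon$ may depend on $n$. For example, $\varepsilon=1/\log\log n$ gives Minimum Bisection the ratio $O(\sqrt{\log n}\,(\log\log n)^{3/2})$ in time $2^{n^{o(1)}}$.

**Numerical precision.** As is customary, we have treated semi-definite programs and eigenvalue problems as exactly solvable. Finite precision is enough.

In Lemma 7, work in the affine space of consistent local probabilities. Replace the minimum-norm computation by successive projections onto valid half-spaces that the current point violates by more than a tolerance $n^{-O(R)}$. Each projection reduces the squared distance to every uncovered labeling by $n^{-O(R)}$, so we may stop after $n^{O(R)}$ projections.

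A point with no such violation becomes a pseudo-distribution after we mix in a share $n^{-O(R)}$ of the uniform distribution on labelings. With a small enough tolerance, the constraints conditioned on the event of Lemma 5 hold up to an additive $B$. This affects only the constants, as does finite precision in Lemma 4.

## 5 Discussion and Future work

Huang, Seshadhri, and Gleich asked for rigorous bounds on the NCP. Corollary 2 bounds it from both sides at every volume, on its descending part as well as its ascending part. In subexponential time, and for polynomially bounded integer weights, prescribing the volume costs only a constant factor over the classical guarantees for unconstrained conductance.

The lists of Lemma 7 do not depend on the size constraints, so Theorem 1 reaches other problems too. Consider Minimum Linear Arrangement on $m\le n$ vertices, and put $b=\lceil m/\lceil n^{\varepsilon/2}\rceil\rceil$. Cut an optimal order into blocks of length $b$ at a random offset. The block indices form a labeling with $\delta(i,j)=|i-j|$ and expected cost $\mathrm{OPT}/b$.

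Try every offset and apply Theorem 1 with the block sizes prescribed. However the resulting blocks are ordered internally, the edges between them cost at most $2b\,\partial\hat y=O_\varepsilon(\sqrt{\log n})\,\mathrm{OPT}$. The optima within the blocks sum to at most $\mathrm{OPT}$, and recursion on the blocks has depth $O(1/\varepsilon)$. This gives ratio $O_\varepsilon(\sqrt{\log n})$ in time $2^{O(n^\varepsilon)}$, under the same assumption on weights.

We leave two questions open. The first is whether the ratio $O(\sqrt{\log n})$ at exact volume can be reached in polynomial time. Our argument needs polynomially small correlations, and hence $n^{\Omega(1)}$ rounds of conditioning. The second is whether a low-rank program with a small amount of conditioning would tighten the computed bounds of [HSG23] on real networks.
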